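\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}

\title{{\bf Quantum Sample Reuse for Control under Uncertainty: Discrepancy Determines the Worst-Case Error up to Logarithmic Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample reuse evaluates a robustness requirement over a nested chain of uncertainty sets at a cost that is bounded independently of the number of sets. The cost still grows like $\varepsilon^{-2}$ in the accuracy $\varepsilon$. Quantum experiments reduce this to $\varepsilon^{-1}$ for one set, but they leave no samples to reuse.

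We determine how far the two savings can be combined. For any finite family of sets, we consider the probabilities that the uncertainty lies in each set and satisfies the requirement. Under the least favorable known distribution, the best error attainable with $n$ quantum experiments is $D_n/n$ up to powers of $\ln n$. Here $D_n$ is the largest combinatorial discrepancy of the family on at most $n$ points. The constants are absolute, and the theorem extends to finitely-valued weights in any normed space. For families of sets, the distribution may also be unknown and given by a quantum sampler, at the price of logarithms of the number of sets. Up to logarithms, nested chains cost $(1+\ln(V_{\max}/V_{\min}))/\varepsilon$ experiments in the worst case, while half-spaces and balls in a fixed dimension $d\ge2$ cost $\varepsilon^{-2d/(d+1)}$. Only experiments are counted, not other computation.
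\end{abstract}

\section{Introduction}

Probabilistic robustness analysis asks how often a requirement $\mathbf P$ holds over an uncertainty set. Write $f(x)=1$ if $\mathbf P$ holds at $x$, and $f(x)=0$ otherwise. For sets $\B_1,\dots,\B_m$, the {\it robustness function} is
\[
\mathbb P_i=\frac1{\vol(\B_i)}\int_{\B_i}f(x)\,dx,\qquad i=1,\dots,m .
\]
Each evaluation of $f$, called an {\it experiment}, may involve a full simulation of a closed-loop system. Chen, Aravena and Zhou \cite{CAZ}, extending \cite{CZA}, considered nested sets with volumes between $V_{\min}$ and $V_{\max}$. They showed that all the sets can be supplied with $N$ independent experiments each at an expected total cost of at most $LN$, where
\[
L=1+\ln\frac{V_{\max}}{V_{\min}} .
\]

The factor that remains is $N$. For accuracy $\varepsilon$ it is of order $\varepsilon^{-2}$, and no classical method does better even for one set. If the simulation can be run in superposition, then $\varepsilon^{-1}$ is the right order for one set \cite{BHMT,NW}. However, such an algorithm spends all its experiments on one number. It is therefore natural to ask whether quantum experiments can be shared among many sets, and which property of the family decides this.

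Several particular cases are understood. Heinrich \cite{H} treated scalar integration, and Wiegand \cite{W} treated integrals that depend smoothly on a parameter. Van Apeldoorn \cite{vA} estimated probability vectors, and Huggins et al.\ \cite{Hug} estimated $m$ bounded expectations with about $\sqrt m/\varepsilon$ queries. The closest work is that of Cornelissen, Hamoudi and Jerbi \cite{CHJ}, who found nearly optimal rates for mean estimation in Euclidean space. We know of no earlier result that gives the rate for an arbitrary prescribed family of sets or an arbitrary norm. This paper makes three contributions.

First, we show that the rate is governed by {\it combinatorial discrepancy}, which measures how evenly points can be split into two halves within all the sets at once. Under the least favorable known distribution, the error after $n$ quantum experiments is the $n$-point discrepancy divided by $n$, up to powers of $\ln n$. As in \cite{CAZ}, the bounds are absolute: the number of sets and the dimension do not enter the constants.

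Second, we settle specific families under the uniform distribution, up to logarithms. Nested chains have bounded discrepancy, so both savings are available and the worst-case cost is $L/\varepsilon$. For half-planes or disks the cost is $\varepsilon^{-4/3}$, so the full quadratic saving is impossible.

Third, for families of sets we remove the assumption that the distribution is known. A quantum sampler suffices, with an overhead that is polylogarithmic in $m$ and $n$, or polynomial in the VC dimension and $\ln n$.

The idea of the algorithm is to split the weights of the sets into two parts. One part passes through a Euclidean space and is estimated by a single quantum measurement with Gaussian error. The other is small enough for ordinary Monte Carlo. The main step is to obtain such a splitting for the whole distribution from the discrepancy of only $2n$ points. For this we combine a factorization theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT} with the method of Pisier's $K$-convexity estimate \cite{P}. For the lower bound we turn any quantum algorithm into a partial coloring in the sense of Beck (see \cite{M}). Discrepancy and correlated Gaussian noise play similar roles in differential privacy \cite{MN,NTZ}.

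\section{Absolute Bounds of Quantum Complexity}

Let $\Omega\subset\R^d$ be measurable and let $Y$ be a finite-dimensional real normed space. A {\it weight} is a measurable map $a:\Omega\to Y$ with finitely many values, each taken on a set of positive volume. A {\it distribution} $\nu$ is a probability measure on $\Omega$ with a density. The quantity to be estimated is
\[
\mathbb S(f)=\int_\Omega f(x)\,a(x)\,d\nu(x),
\]
where $f:\Omega\to\{0,1\}$ is measurable and unknown. For a family of sets we take $Y=\R^m$ with the maximum norm and $a=(1_{\B_1},\dots,1_{\B_m})$, after discarding a null set. Then $\mathbb S(f)$ lists the probabilities $\Pr\{X\in\B_i\text{ and }\mathbf P\text{ holds}\}$. Rescaled weights give the robustness function.

An algorithm knows $a$ and $\nu$. As in \cite{Woz}, it uses a random seed to choose finitely many points $x_j$ and a quantum circuit on a finite-dimensional register. A {\it quantum experiment} is one use of the gate
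\[
|j,b\rangle\mapsto|j,b\oplus f(x_j)\rangle .
\]
Operations that do not involve $f$ are free, including the final measurement, which may be any generalized measurement. The algorithm {\it has error} $\varepsilon$ if, for every $f$, its output is within $\varepsilon$ of $\mathbb S(f)$ with probability at least $9/10$. Let $e_n(a,\nu)$ be the infimum of the errors attainable with $n$ experiments.

The {\it discrepancy} of the weight is
\[
D_n=\max_{k\le n}\ \max_{x_1,\dots,x_k\in\Omega}\ \min_{z\in\{-1,1\}^k}\Big\|\sum_{j=1}^kz_j\,a(x_j)\Big\| .
\]
Clearly $D_1=\max\|a\|$ and $D_n\le D_{2n}\le2D_n$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{theorem}\label{main}
For every finite-dimensional normed space $Y$, every weight $a$ and every $n\ge2$,
\[
\boxed{\ \frac c{\ln n}\,\frac{D_n}n\ \le\ \sup_\nu\,e_n(a,\nu)\ \le\ C(\ln n)^5\,\frac{D_n}n\ }
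\]
\end{theorem}

\begin{remark}
The standard bound for the error of Monte Carlo is $\frac2n\E\|\sum_j\pm a(X_j)\|$, with {\rm random} signs. Theorem \ref{main} says that quantum experiments replace the random signs by the {\rm best} signs, and that in the worst case they achieve nothing more.
\end{remark}

For nested sets we obtain the quantum counterpart of the theorem of \cite{CAZ}.

\begin{corollary}\label{nested}
Let $0<\varepsilon\le1/5$ and $0<V_{\min}\le V_{\max}<\infty$. For every chain $\B_1\subset\dots\subset\B_m$ with volumes in $[V_{\min},V_{\max}]$, all of $\mathbb P_1,\dots,\mathbb P_m$ can be estimated simultaneously with error $\varepsilon$ by
\[
C\,\frac L\varepsilon\,\Big(\ln\frac L\varepsilon\Big)^5
\]
quantum experiments. Some such chain requires $cL/\varepsilon$ experiments.
\end{corollary}

\begin{corollary}\label{geom}
Fix $d,v\ge2$. For any finite family of one of the following types and any known distribution, the probabilities $\Pr\{X\in\B_i\text{ and }\mathbf P\text{ holds}\}$ can be estimated simultaneously with error $\varepsilon\le1/5$ by the stated number of quantum experiments. Constants and powers of $\ln(1/\varepsilon)$ that depend only on $d$ or $v$ are omitted.
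\begin{center}
\begin{tabular}{ll}
axis-parallel boxes in $\R^d$ & $\varepsilon^{-1}$\\
half-spaces, or balls, in $\R^d$ & $\varepsilon^{-2d/(d+1)}$\\
families of VC dimension at most $v$ & $\varepsilon^{-2v/(v+1)}$
\end{tabular}
\end{center}
The first two exponents cannot be improved, even for the uniform distribution on the unit cube.
\end{corollary}

\subsection{Observations about the result}

Nothing is assumed about the requirement, or about the shape of the sets in Theorem \ref{main}. A region already certified by deterministic analysis can be removed from $\Omega$, as proposed in \cite{CAZ}, and this never increases $D_n$.

The theorem explains the rates found earlier. Disjoint sets have $D_n=1$. Any $m$ sets have $D_n=O(\sqrt m)$ by Spencer's theorem \cite{M}, and unit vectors in $m$-dimensional Euclidean space obey the same bound. These are the rates $1/\varepsilon$ and $\sqrt m/\varepsilon$ of \cite{vA,Hug,CHJ}.

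There are two limitations. The upper bound holds for every $\nu$, but the lower bound concerns the least favorable $\nu$ with the weight held fixed, and a particular distribution can be easier. Also, we count experiments only, and make no claim that the circuits can be constructed efficiently.

\section{Proof of Main Theorem}

We need one lemma for the lower bound and three for the upper bound. We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $\ell(T)=\E\|Tg\|$ for a linear map $T$ into $Y$. Recall that $\ell(TR)\le\|R\|_{\rm op}\,\ell(T)$. Recall also that measuring unit vectors $\psi$ and $\psi'$ gives laws whose total variation distance is at most $|\psi-\psi'|$.

\begin{lemma}\label{color}
Let $Q_{js}$, for $1\le j\le k$ and $1\le s\le p$, be disjoint sets such that $b_j=\int_{Q_{js}}a\,d\nu$ does not depend on $s$. Suppose that an algorithm with $n\le kp/100$ experiments has error $\varepsilon$. Then some $z\in\{-1,0,1\}^k$ with at least $k/5$ nonzero entries satisfies $\|\sum_jz_jb_j\|\le2\varepsilon$.
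\end{lemma}

\begin{proof}
For $y\in\{0,1\}^{k\times p}$, let $f_y$ equal $y_{js}$ on $Q_{js}$ and $0$ elsewhere. Let $P_y$ be the law of the output for $f_y$, and let $y^{js}$ be $y$ with the bit $(j,s)$ flipped. For a fixed seed, the final state $\psi_y$ is a polynomial of degree at most $n$ in $y$ \cite{BBCMW}. As in \cite{Shi}, Parseval's identity gives, for uniform $y$,
\[
\sum_{j,s}\E|\psi_y-\psi_{y^{js}}|^2=4\sum_S|S|\,|\widehat\psi(S)|^2\le4n .
\]
Averaging over the seed and applying the Cauchy--Schwarz inequality, we obtain
\[
\frac1{kp}\sum_{j,s}\E\,\mathrm{TV}(P_y,P_{y^{js}})\le\sqrt{\frac{4n}{kp}}\le\frac15 .
\]
Choose one position in each row at random, and fix all other bits at random. For some outcome of this choice, the $k$ free bits $u$, taken uniform on $\{0,1\}^k$, satisfy
\[
\frac1k\sum_j\E\,\mathrm{TV}(P_u,P_{u^j})\le\frac15 .
\]

Let $O$ be the output on input $u$, and let $u'$ be a conditionally independent copy of $u$ given $O$. Put $\beta_j=\E[(-1)^{u_j}\mid O]$. Then $\E|\beta_j|$ is the total variation distance between the laws of $O$ given $u_j=0$ and given $u_j=1$. It is therefore at most $\E\,\mathrm{TV}(P_u,P_{u^j})$. Since
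\[
\Pr\{u_j\ne u_j'\}=\tfrac12(1-\E\beta_j^2)\ge\tfrac12(1-\E|\beta_j|),
\]
the expected Hamming distance between $u$ and $u'$ is at least $2k/5$. The event that $O$ is inaccurate for $u$ or for $u'$ has probability at most $1/5$, so it contributes at most $k/5$ to this expectation. Hence some output is accurate for two inputs $u,u'$ at distance at least $k/5$. Take $z=u-u'$.
\end{proof}

We turn to the upper bound. A {\it sampler} for a finitely-valued random variable is a unitary $\mathcal U$ such that measuring a designated register of $\mathcal U|0\rangle$ yields that variable. A {\it call} is a controlled use of $\mathcal U$ or $\mathcal U^{-1}$. Kothari and O'Donnell \cite{KO} proved that $O(K)$ calls estimate the mean of a real variable with standard deviation $\sigma$ to within $\sigma/K$, with probability at least $2/3$. Taking medians reduces the failure probability to any fixed constant.

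The next lemma is a version of Jordan's gradient algorithm \cite{J}, which was applied to means in \cite{Hug,CHJ}. We need the law of the error and not only its size.

\begin{lemma}\label{gauss}
Suppose we are given a sampler for a random vector $\Phi\in\R^N$ with mean $\theta$ and $\E|\Phi|^2\le1$. For $K\ge1$, at most $CK$ calls produce a vector whose law is within total variation distance $1/100$ of that of $\theta+g/(2K)$.
\end{lemma}

\begin{proof}
Let $\psi(t)=(2\pi)^{-N/4}e^{-|t|^2/4}$, so that $\psi^2$ is the standard Gaussian density. The squared modulus of the Fourier transform of $e^{iK\langle t,\theta\rangle}\psi(t)$ is the density of $K\theta+g/2$. It suffices to prepare this state approximately, measure its frequency, and divide by $K$.

Put $\eta=1/700$. Partition $\R^N$ into finitely many small cubes $Q$ of diameter at most $\eta/K$, with centers $t_Q$, and one remaining cell of Gaussian measure at most $\eta^2$. Use a register with one basis vector for each cell $Q$, identified with the normalized function $1_Q\psi$. Under this isometry, measuring the frequency is a generalized measurement on the register. Start in the state $\psi$.

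The function $\sigma(t)=(\E\langle t,\Phi\rangle^2)^{1/2}$ is $1$-Lipschitz, and $\E\sigma(g)^2\le1$. Call a small cube good if $\sigma(t_Q)\le2/\eta$. On every other small cube $\sigma>1/\eta$. Thus the cells that are not good have total Gaussian measure at most $2\eta^2$.

Controlled on $Q$, run the estimator of \cite{KO} for $\langle t_Q,\Phi\rangle$ with its measurements deferred. Multiply by $e^{iK\tau}$, where $\tau$ is the estimate, and undo the estimator. With $CK$ calls we can ensure, for every good $Q$, that $|\tau-\langle t_Q,\theta\rangle|\le\eta/K$ except with probability $\eta^2$. The work register then ends within $3\eta$ of $e^{iK\langle t_Q,\theta\rangle}|0\rangle$. Since $|\theta|\le1$, replacing $t_Q$ by any $t\in Q$ adds at most $\eta$. The whole state is therefore within $4\eta+2\sqrt2\,\eta<1/100$ of the ideal one.
\end{proof}

The following is the theorem of \cite{DNTT} on the tightness of the factorization bound for hereditary discrepancy, applied in the span of the given vectors.

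\begin{lemma}[Dadush, Nikolov, Talwar and Tomczak-Jaegermann]\label{fact}
Let $N\ge2$, and let $\mathcal S$ be a set of at most $N$ vectors in $Y$. Suppose that every subset of $\mathcal S$ has a signed sum of norm at most $H$. Then there are a linear map $T:\R^N\to Y$ and vectors $u(s)$ with $|u(s)|\le1$ such that
\[
Tu(s)=s\quad(s\in\mathcal S),\qquad\ell(T)\le C(\ln N)^{5/2}H .
\]
\end{lemma}

In particular, any $2n$ values of $a$ have such a factorization with $\ell(T)\le\lambda$, where
\begin{equation}\label{lam}
\lambda=C(\ln n)^{5/2}D_n,\qquad\lambda\ge D_1 .
\end{equation}
We cannot apply Lemma \ref{fact} to all the values of $a$, because neither their number nor their discrepancy is controlled by $n$ and $D_n$. The next lemma overcomes this.

\begin{lemma}\label{split}
Let $n\ge2$, and let $X,X_1,\dots,X_n$ be independent with distribution $\nu$. There are a linear map $T:\R^n\to Y$ and a finitely-valued $\phi:\Omega\to\R^n$ such that, with $h=a-T\phi$,
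\[
\ell(T)\le\lambda,\qquad\E|\phi(X)|^2\le3,\qquad\E\Big\|\sum_{j=1}^ng_jh(X_j)\Big\|\le C(\ln n)^{5/2}\lambda .
\]
\end{lemma}

\begin{proof}
{\it Step 1: expressing one sample through another.} Let $Z_1,\dots,Z_n$ be a second independent sample. For each set of at most $2n$ values of $a$, fix one factorization through $\R^{2n}$ as in (\ref{lam}). Let $(T_0,u)$ be the one for the set of all the $a(Z_j)$ and $a(X_j)$. Let $U$ and $V$ be the matrices with columns $u_j=u(a(Z_j))$ and $v_j=u(a(X_j))$. Put $A=UU^\top$, $B=VV^\top$ and $\rho=48\ln n$. We claim that, with probability at least $1-1/n$,
\begin{equation}\label{dom}
B\preceq3(A+\rho I).
\end{equation}

Condition on the unordered pairs $\{a(Z_j),a(X_j)\}$. This fixes the factorization and the matrix $W=A+B+\rho I$. The matrices
\[
G_j=W^{-1/2}(v_jv_j^\top-u_ju_j^\top)W^{-1/2}
\]
are then fixed up to independent uniform signs. The vectors $W^{-1/2}u_j$ and $W^{-1/2}v_j$ have squared length at most $1/\rho$, so
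\[
\sum_jG_j^2\preceq\frac2\rho\,W^{-1/2}(A+B)W^{-1/2}\preceq\frac2\rho\,I .
\]
For symmetric matrices of order $N$ with $\sum G_j^2\preceq\sigma^2I$, the largest eigenvalue of $\sum\pm G_j$ exceeds $t$ with probability at most $Ne^{-t^2/(2\sigma^2)}$ \cite{T}. Hence $B-A\preceq W/2$ except with probability $2ne^{-\rho/16}\le1/n$. This implies (\ref{dom}).

Define $M=U^\top(A+\rho I)^{-1}V$ when (\ref{dom}) holds, and $M=0$ otherwise. In the first case $\|(A+\rho I)^{-1/2}V\|_{\rm op}\le\sqrt3$ and $V-UM=\rho(A+\rho I)^{-1}V$. Therefore
\[
\|M\|_{\rm op}\le\sqrt3,\qquad\|V-UM\|_{\rm op}\le\sqrt{3\rho}.
\]
Let $\mathbf Z:\R^n\to Y$ be the map with columns $a(Z_j)$, and set
\[
F=\sum_jg_ja(X_j)-\mathbf ZMg .
\]
When (\ref{dom}) holds, $F=T_0(V-UM)g$. Otherwise $\E_g\|F\|\le nD_1$. Thus
\begin{equation}\label{F}
\E\|F\|\le\sqrt{3\rho}\,\lambda+D_1 .
\end{equation}
From now on, fix $Z_1,\dots,Z_n$ so that (\ref{F}) holds conditionally.

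{\it Step 2: making the coefficients depend on one point at a time.} The vector $y=Mg$ is a symmetric function of the independent pairs $(X_j,g_j)$. Write its Hoeffding decomposition as $y=\sum_ky^{(k)}$, where the orthogonal component $y^{(k)}$ collects the terms that involve exactly $k$ pairs. Since $y$ is linear in $g$,
\[
y^{(0)}=0,\qquad y^{(1)}=\sum_jg_jw(X_j),
\]
where $w(x)$ is the conditional mean of the first column of $M$ given $X_1=x$. It depends only on $a(x)$. By orthogonality,
\begin{equation}\label{cov}
n\,\E\,w(X)w(X)^\top\preceq\E\,yy^\top\preceq3I .
\end{equation}

Let $P_t$ be the averaging operator that keeps each pair with probability $t$ and resamples it otherwise. It multiplies components of degree $k$ by $t^k$, and $\E\|P_tF\|\le\E\|F\|$. Put $s=\lceil\log_2n\rceil$. Markov's inequality for polynomials gives $|q'(0)|\le4s^2\max_{[0,1/2]}|q|$ whenever $\deg q\le s$. By the Hahn--Banach theorem, there is a signed measure $\mu$ on $[0,1/2]$, of total variation at most $4s^2$, with $\int q\,d\mu=q'(0)$ for all such $q$. The sum $\sum g_ja(X_j)$ is purely of degree one. Consequently
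\[
\int P_tF\,d\mu(t)=\sum_jg_j\big(a(X_j)-\mathbf Zw(X_j)\big)-\mathbf Z\zeta,\qquad\zeta=\sum_{k>s}\Big(\int t^kd\mu\Big)y^{(k)} .
\]
Orthogonality gives $(\E|\zeta|^2)^{1/2}\le4s^22^{-s}\sqrt{3n}$. Since $\|\mathbf Z\zeta\|\le\sqrt n\,D_1|\zeta|$, it follows that $\E\|\mathbf Z\zeta\|\le8s^2D_1$. Together with (\ref{F}), this yields
\[
\E\Big\|\sum_jg_j(a-\mathbf Zw)(X_j)\Big\|\le4s^2\big(\sqrt{3\rho}\,\lambda+3D_1\big)\le C(\ln n)^{5/2}\lambda .
\]

{\it Step 3: factoring the fixed sample.} By Lemma \ref{fact}, $\mathbf Z=TU'$, where $\ell(T)\le\lambda$ and the $n$ columns of $U'$ have length at most $1$. Put $\phi=U'w$. Then $T\phi=\mathbf Zw$, and (\ref{cov}) gives $\E|\phi(X)|^2\le\frac3n\tr(U'^\top U')\le3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $D_1>0$. For the upper bound, Lemma \ref{split} gives
\[
\mathbb S(f)=T\theta+\int fh\,d\nu,\qquad\theta=\int f\phi\,d\nu .
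\]
Estimate the second term by $\frac1n\sum_jf(X_j)h(X_j)$, using $n$ ordinary experiments. By symmetrization, the contraction principle and the comparison of signs with Gaussians, the expected error is at most
\[
\frac{\sqrt{2\pi}}n\,\E\Big\|\sum_jg_jh(X_j)\Big\|\le C(\ln n)^{5/2}\,\frac\lambda n .
\]

For the first term, draw $R$ further independent points $x_j$ from $\nu$ without evaluating $f$. Let $\theta_R$ be the average of $f\phi$ over them. Since $\phi$ is bounded, we can take $R$ so large that, for each $f$, the inequalities
\[
\frac1R\sum_j|\phi(x_j)|^2\le4,\qquad\|T(\theta_R-\theta)\|\le\frac\lambda n
\]
hold with probability at least $0.99$. One quantum experiment prepares $R^{-1/2}\sum_j|j,f(x_j)\rangle$, and so provides a sampler for $f\phi/2$ on these points. By Lemma \ref{gauss} with $K=n$, using $Cn$ experiments we obtain a vector whose law is within $1/100$ of that of $\theta_R+g/n$. Apply $T$ to it. The Gaussian term has expected norm at most $\lambda/n$.

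Apply Markov's inequality to the two expected errors, with failure probability $0.04$ each. This gives an algorithm with $C_0n$ experiments and error $C(\ln n)^5D_n/n$, for an absolute constant $C_0$. Replacing $n$ by $\lfloor n/C_0\rfloor$ proves the upper bound for $n\ge2C_0$. For smaller $n$, the output $0$ has error at most $D_1$, which suffices.

For the lower bound, let $\varepsilon>\sup_\nu e_n(a,\nu)$, and take any $x_1,\dots,x_k$ with $k\le n$. Put $p=\lceil100n/k\rceil$, so that $100n\le kp\le101n$. Choose disjoint sets $Q_{js}$ of finite positive volume on which $a=a(x_j)$, and let $\nu$ give mass $1/(kp)$ to each. Lemma \ref{color} assigns signs to at least a fifth of the points so that their signed sum has norm at most $202n\varepsilon$. Repeat with the remaining points. After at most $1+5\ln n$ rounds all points have signs. Hence $D_n\le202(1+5\ln n)\,n\varepsilon$.
\end{proof}

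\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{nested}]
Put $v_j=\vol(\B_j)$, with $\B_0=\emptyset$, and let
\[
\Lambda=\sum_j\frac{v_j-v_{j-1}}{v_j}\le L .
\]
On the shell $\B_j\setminus\B_{j-1}$, give $\nu$ the density $1/(\Lambda v_j)$. This is the average distribution of the experiments in \cite{CAZ}. On the same shell, let $a_i=\Lambda v_j/v_i$ for $i\ge j$, and $a_i=0$ for $i<j$. Then $\mathbb S(f)=(\mathbb P_1,\dots,\mathbb P_m)$.

Given points, order them from the inner shells outward, and attach the number $v_j$ to each point of shell $j$. Give each number the sign opposite to the running sum. The absolute value of the running sum then never exceeds the last number used. The $i$th coordinate of the signed sum of weights is $\Lambda/v_i$ times a running sum of numbers at most $v_i$. So $D_n\le\Lambda$, and Theorem \ref{main} gives the upper bound.

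For the lower bound, take $k=1+\lfloor\log_2(V_{\max}/V_{\min})\rfloor\ge L/2$ sets with $v_j=2^{j-1}V_{\min}$. Split each shell into $p=\lfloor1/(5\varepsilon)\rfloor$ pieces of equal volume. If $j$ is the first index with $z_j\ne0$, the $j$th coordinate of $\sum_iz_ib_i$ has absolute value at least $1/(2p)>2\varepsilon$. Lemma \ref{color} therefore forces $n>kp/100\ge L/(2000\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{geom}]
Repeated points cancel in pairs, so the classical discrepancy bounds \cite{M} apply to $D_n$. In the three cases they are a power of $\ln n$, $O(n^{1/2-1/(2d)}\sqrt{\ln n})$ and $O(n^{1/2-1/(2v)})$. Theorem \ref{main} gives the upper bounds.

Now let $\nu$ be uniform on the unit cube. For boxes, apply Lemma \ref{color} to the cube itself, with $k=1$ and $p=100n$. This gives $\varepsilon\ge1/(200n)$.

For the second exponent, choose a finite family of half-spaces, or of large balls, such that every half-space agrees with some member inside the cube up to volume $\varepsilon$. Divide the cube into $k=N^d$ equal subcubes $Q_j$, where $N=\lceil(100n)^{1/d}\rceil$. Lemma \ref{color} with $p=1$ gives $\chi=\sum z_j1_{Q_j}$ with $\sum z_j^2\ge N^d/5$, whose integral over every slab is at most $6\varepsilon$ in absolute value.

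We finish with Beck's Fourier method \cite{M}. Apply Plancherel's identity in $t$ to the integral of $\chi$ over $\{t<\langle x,\omega\rangle\le t+s\}$. Average over $s\in[0,1]$ and over unit vectors $\omega$. Since $\int_0^14\tau^{-2}\sin^2(s\tau/2)\,ds\ge c/(1+\tau^2)$, we get
\[
\varepsilon^2\ge c_d\int_{\R^d}\frac{|\widehat\chi(\xi)|^2\,d\xi}{|\xi|^{d-1}(1+|\xi|^2)}\ge c_d'N^{-d-1}\int_{[-\pi N,\pi N]^d}|\widehat\chi|^2 .
\]
On the last domain, $|\widehat\chi|$ is at least $(2/\pi)^dN^{-d}$ times the modulus of a trigonometric polynomial with coefficients $z_j$. By Parseval's identity, the last integral is bounded below by a positive constant depending only on $d$. Thus $n\ge c_d''\,\varepsilon^{-2d/(d+1)}$.
\end{proof}

\section{Combination with Statistical Learning}

Lemma \ref{split} uses the distribution $\nu$. Suppose now that $\nu$ is unknown, and that we have only a sampler for $\xi=f(X)a(X)$. For the maximum norm, a suitable splitting can be learned from ordinary samples. This gives a quantum version of the uniform law of large numbers.

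\begin{theorem}\label{unknown}
Let $Y=\R^m$ with the maximum norm, and let $n\ge2$. There is an algorithm, independent of $\nu$ and $f$, that makes $Cn(\ln mn)^2$ calls to a sampler for $\xi$ and has error $C(\ln n)^3D_n/n$. For a family of sets of VC dimension at most $v$, where $v\ge1$, the number of calls can be taken to be $Cv^2n(\ln n)^2$. Conversely, if an algorithm with $n$ calls has error $\varepsilon$ for all $\nu$, all $f$ and all samplers, then $\varepsilon\ge cD_n/(n\ln n)$.
\end{theorem}

Assume again that $D_1>0$, and put $\mathcal X=a(\Omega)\cup\{0\}$ and $\gamma=2\lambda$. In the maximum norm, every row of a matrix $T$ has length at most $2\ell(T)$. Fix a nonempty set $\mathcal I$ of coordinates, restrict all vectors to $\mathcal I$, and put $\Gamma=\gamma\sqrt{|\mathcal I|}$. The trace norm of a product is at most the product of the Frobenius norms. So (\ref{lam}) gives
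\begin{equation}\label{nuc}
\tr\Big(\sum_{j=1}^k\xi_j\xi_j^\top\Big)^{1/2}\le\Gamma\sqrt k\qquad(\xi_j\in\mathcal X,\ k\le n+1).
\end{equation}
The matrix square root used next is familiar from adaptive gradient methods \cite{DHS}.

\begin{lemma}\label{learn}
Let $\xi_1,\dots,\xi_k$ be i.i.d.\ in $\mathcal X$, where $1\le k\le n+1$. Put $A=\sum_{j<k}\xi_j\xi_j^\top$ and $E=3\Gamma k^{-1/2}A^{1/2}$. Then $\tr E\le3\Gamma^2$, and with probability at least $1/2$ the vector $\xi_k$ has a representation
\begin{equation}\label{rep}
E^{1/2}u+h,\qquad|u|\le1,\quad|h|^2\le12\Gamma^2/k .
\end{equation}
\end{lemma}

\begin{proof}
The trace bound follows from (\ref{nuc}). Let $\rho=16\Gamma^2/k$ and $W=A+\xi_k\xi_k^\top+\rho I$. By exchangeability and (\ref{nuc}), $\E\,\xi_k^\top W^{-1/2}\xi_k\le\Gamma/\sqrt k$. Hence $\xi_k^\top W^{-1/2}\xi_k\le2\Gamma/\sqrt k$ with probability at least $1/2$.

On this event $\xi_k^\top W^{-1}\xi_k\le1/2$. This means that $\xi_k\xi_k^\top\preceq W/2$, and so $W\preceq2(A+\rho I)$. Since the square root is operator monotone,
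\[
\xi_k\xi_k^\top\preceq\frac{2\Gamma}{\sqrt k}W^{1/2}\preceq\frac{3\Gamma}{\sqrt k}\big(A^{1/2}+\sqrt\rho\,I\big)=E+\frac{12\Gamma^2}kI .
\]
Thus $\xi_k$ is the image of a vector of length at most $1$ under the matrix $\big[E^{1/2}\ \ \sqrt{12\Gamma^2/k}\,I\big]$, which is (\ref{rep}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
The algorithm runs $t=\lceil\log_2(100m)\rceil$ rounds, starting with $\mathcal I=\{1,\dots,m\}$. Each round learns a splitting and removes from $\mathcal I$ the coordinates for which it works.

{\it Learning a splitting.} A round begins with all values in $\mathcal X$ unassigned, and has $J=\lceil\log_2n\rceil$ stages. In each stage draw $n$ fresh samples. If $k-1$ of them are unassigned, form $E$ from these as in Lemma \ref{learn}. Assign a representation (\ref{rep}) to every unassigned value that has one. Values left after the last stage receive $u=0$ and $h=\xi$.

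Let $w$ be the probability of the unassigned values before a stage. By Lemma \ref{learn}, the stage at least halves $w$ in expectation. Moreover $k-1$ is binomial with parameters $n$ and $w$, so $\E[w/k]\le1/n$.

Let $T=[E_1^{1/2}\cdots E_J^{1/2}]$, with rows $T_i$, and let $\phi(\xi)$ carry $u$ in the block of its stage. Then $\xi=T\phi+h$ on $\mathcal I$, and $|\phi|\le1$. Writing $\E_\xi$ for the mean over a fresh $\xi$, we have
\[
\E\sum_{i\in\mathcal I}\big(|T_i|^2+n\,\E_\xi h_i^2\big)\le(3J+12J+1)\Gamma^2\le16J\gamma^2|\mathcal I| .
\]
Put $\beta^2=32J\gamma^2$, and call $i$ good if $|T_i|\le\beta$ and $\E_\xi h_i^2\le\beta^2/n$. In expectation, at least half of the coordinates in $\mathcal I$ are good.

{\it Testing it.} Draw $Cn\ln(mn)$ fresh samples. Accept $i$ if $|T_i|\le\beta$ and the empirical mean of $h_i^2$ is at most $2\beta^2/n$. Remove the accepted coordinates from $\mathcal I$.

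Note that $|T_i|\le\beta$ implies $|h_i|\le2\beta$. By the Chernoff and Bernstein inequalities, the following hold in all rounds with probability at least $0.99$:
\begin{itemize}
\item every good coordinate is accepted;
\item every accepted coordinate has $\E_\xi h_i^2\le4\beta^2/n$;
\item for every accepted coordinate, the empirical mean of $h_i$ is within $\beta/n$ of $\E_\xi h_i$.
\end{itemize}
The probability that these hold but some coordinate survives all the rounds is at most $m2^{-t}\le0.01$.

{\it Estimating.} Concatenate the maps $\phi$ of all rounds, divide by $\sqrt t$, and apply Lemma \ref{gauss} once with $K=nt$. For each $i$, use the splitting of the round that accepted it. Up to total variation $0.01$, we obtain $T_i\,\E_\xi\phi$ with a Gaussian error of standard deviation at most $\beta/(2n\sqrt t)$. All these errors are at most $\beta/n$, except with probability $2me^{-2t}\le0.01$. Adding the empirical mean of $h_i$, we obtain every coordinate of $\mathbb S(f)$ to within
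\[
\frac{2\beta}n\le C(\ln n)^3\frac{D_n}n
\]
with probability at least $0.96$. The number of calls is at most $Cn(\ln mn)^2$.

For a family of VC dimension at most $v$, first draw $Cvn\ln n$ samples, and keep one coordinate for each pattern seen on them. By Sauer's lemma, the logarithm of the number kept is at most $Cv\ln n$. By the $\varepsilon$-net theorem for symmetric differences \cite{M}, with probability at least $0.99$ any two coordinates with the same pattern have means within $1/n\le D_n/n$. Now apply the algorithm above to the coordinates kept.

For the converse, consider the distributions and the functions $f_y$ used in the lower bound of Theorem \ref{main}. A uniform superposition over the $kp$ pieces, followed by one experiment, gives an exact sampler for $\xi$. That lower bound therefore applies unchanged.
\end{proof}

\section{Conclusions}

For a known distribution, and in the worst case over that distribution, the extent to which quantum experiments can be shared is determined by discrepancy, up to powers of $\ln n$ and independently of the number of sets. Nested chains keep both the saving of sample reuse and the quadratic saving in accuracy, up to logarithms. Half-spaces and balls keep only part of the latter. For families of sets the same description holds for unknown distributions, with an overhead that depends on $\ln m$ or on the VC dimension. Whether this overhead can be removed, and what the optimal powers of $\ln n$ are, remain open.

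\end{document}
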